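\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prp}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\allowdisplaybreaks

\begin{document}
\title{Likelihood Ties and the Limits of\\ Dynamic Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a transmission cost two selfish agents can bear in the dynamic information sharing game of Ntemos, Pikramenos and Kalouptsidis, with finite alphabets and positive observation probabilities. Suppose first that the state is fixed and lies in a compact set. We prove that constrained grim trigger (CGT) strategies fail at every positive cost and every full-support prior if and only if the maximum likelihood is never tied between two states that both sensors distinguish. For identical sensors, the failure extends to all Nash equilibria whose strategies use only the common history. In any finite fixed-state model, adding finitely many states of arbitrarily small prior probability destroys CGT cooperation at a given cost. We then study a coin with $K$ equally spaced log-odds that is redrawn with probability $\varepsilon$ per period. Under the uniform prior and discount factor $\delta$, the CGT cost threshold is $\Theta(\delta(K^{-2}+1/\log(1/\varepsilon)))$, whereas the known sufficient condition reaches only $O(\delta\varepsilon)$. For $\varepsilon=0$ and even $K\to\infty$ we find the exact leading constant.
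\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} agent who pays to transmit a measurement does so in return for future measurements. Their value depends on how much she still has to learn, and this is changed by the exchange itself. Successful sharing can therefore remove the incentive that sustains it.

Ntemos, Pikramenos and Kalouptsidis \cite{NPK} model this situation as a \emph{Dynamic Information Sharing Game} (DISG). Two agents observe a finite Markov chain through noisy sensors and value each other's data by conditional mutual information. Nothing is shared over a finite horizon. Over an infinite horizon, \emph{Constrained Grim Trigger} (CGT) strategies sustain sharing while the common belief stays in an equilibrium region. The existence result \cite[Thm.~7]{NPK} needs a set of beliefs that cannot be left and on which the gain is bounded away from zero. Bayesian learning is proposed there as a further application.

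When the agents are learning a fixed state, no such set exists, because beliefs become concentrated. We determine how far the existence result can be extended to fixed states and, in a basic family of chains, to slowly changing ones. The answer depends on the atypical observation sequences. One sequence that keeps both agents uncertain forever supports cooperation at some positive cost. If every sequence removes the uncertainty, cooperation unravels back to the first period, although the early gains may far exceed the cost.

\subsection{Related work}
The closest work is \cite{NPK}, from which we take the game, the CGT strategies and their equilibrium condition. Sharing among boundedly rational agents who estimate a parameter is studied in \cite{Yu}. Rosenberg, Solan and Vieille \cite{RSV} show that patient players can exchange a bounded stock of information through an open-ended process. Their players receive their signals at the outset and choose how revealing each action is. Under CGT strategies, the sensors determine how beliefs move.

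The unraveling argument for the prisoner's dilemma is classical \cite{MS}, and games whose horizon is only asymptotically finite are treated in \cite{BD}. In our setting, the statistical model decides whether there is an effective horizon.

Concentration of posteriors near the maximizers of the likelihood goes back to Berk \cite{Berk}. Versions valid along every data sequence are due to Diaconis and Freedman \cite{DF} and to Fudenberg, Lanzani and Strack \cite{FLS}. Our upper bound uses an elementary form of this fact. Our converse constructs a data sequence along which concentration fails. It adapts the standard analysis of the limiting speed of a convex gradient flow \cite{Brezis,Pazy}, and was suggested by the use of such flows to follow the medial axis of a set \cite{Lieutier}. The scale $\log(1/\varepsilon)$ is the familiar delay of Bayesian change detection \cite{Shiryaev}. Our exact constant comes from the identity of Sparre Andersen \cite[Sec.~XII.7]{Feller}.

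\subsection{Our work and contributions}
We assume a common cost and positive observation probabilities throughout. For a fixed state, we introduce a number $\Gamma$ that measures the value of an observation when only the maximizers of the likelihood remain plausible.
\begin{enumerate}
\item Under a full-support prior, CGT sharing requires $c\le\delta\Gamma$. For identical sensors, so does sharing in any Nash equilibrium whose strategies use only the common history (Theorem~\ref{upper}). For a coin whose bias ranges over an interval, $\Gamma=0$.
\item For suitable priors the bound is attained up to a factor that depends only on the smallest observation probability. If each sensor identifies the state, one tie at a strictly positive frequency vector permits sharing at small costs under \emph{every} full-support prior (Theorem~\ref{lower}).
\item For a coin with $K$ levels that is redrawn at rate $\varepsilon$, we find the CGT threshold at the uniform prior up to absolute constants (Theorem~\ref{order}). For $\varepsilon=0$ and even $K$ we find its exact asymptotics (Theorem~\ref{exact}). These show that the constant in $c\le\delta\Gamma$ is the best possible.
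\end{enumerate}
We make no claim about equilibria in which the decision to transmit depends on unshared observations.

\subsection{Notation}
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The set $\Delta(\X)$ of probability measures on $\X$ carries the weak topology. The opponent of agent $n$ is $-n$. The letters $\kappa$ and $C$ denote positive absolute constants that may change from line to line. All proofs are in the Appendix.

\section{Dynamic Information Sharing}
We recall the game of \cite{NPK}. We allow the state space $\X$ to be a compact metric space, so that continuous parameters are covered along with finite chains.

\noindent{\bf States and observations}. The state $X_t$ is a Markov chain with common prior $\pi$. At time $t=0,1,\ldots$, agent $n\in\{1,2\}$ observes a symbol $Y^n_t$ from a finite alphabet $\Y^n$. Given the states, all observations are independent and $Y_t^n$ has law $P^n_{X_t}$. The probabilities $P_x^n(y)$ are positive and continuous in $x$. Put
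\[
\Y=\Y^1\times\Y^2,\qquad P_x=P^1_x\otimes P^2_x,
\]
and let $m=|\Y|$ and $p=\min_{x,y}P_x(y)>0$. The sensors are \emph{identical} if $P^1_x=P^2_x$ for all $x$.

\noindent{\bf Actions and rewards}. Before seeing $Y^n_t$, agent $n$ chooses $A^n_t\in\{0,1\}$. The choices are simultaneous. If $A^n_t=1$, she pays $c>0$ and her opponent receives $Z^n_t=Y^n_t$. Otherwise $Z^n_t$ is blank. Her \emph{gain} at history $i^n_t$ is $I(X_t;Z^{-n}_t\mid Y^n_t,i^n_t)$. She maximizes expected gains minus costs, discounted by $\delta\in(0,1)$.

A strategy is \emph{non-signaling} if its probability of transmitting depends only on the common history, that is, on past actions and transmitted observations. Against such a strategy, the gain of an agent with belief $\nu$ is the opponent's probability of transmitting times
\begin{align*}
r^n(\nu)&=I_\nu(X;Y^{-n}\mid Y^n)\\
&=H_\nu(Y^{-n}\mid Y^n)-\int H(P_x^{-n})\,d\nu(x);
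\end{align*}
see \cite[Lemma~1]{NPK}. The function $r^n$ is continuous and concave, with values in $[0,\log m]$. It vanishes exactly when $P_x^{-n}$ is $\nu$-almost surely constant. Concavity and nonnegativity give, for beliefs $\nu,\mu$ and $a\in[0,1]$,
\begin{equation}\label{dom}
\nu\ge a\mu\quad\Longrightarrow\quad r^n(\nu)\ge a\,r^n(\mu).
\end{equation}

\noindent{\bf Beliefs}. A \emph{word} $w$ is a finite sequence in $\Y$. We write $\pi_w$ for the law of $X_{|w|}$ given that the observations begin with $w$. Under full sharing, a belief $\nu$ starts a process $\nu_0=\nu,\nu_1,\ldots$. At each step, every symbol of $\Y$ has conditional probability at least $p$.

\noindent{\bf Equilibrium regions}. The CGT strategy with region $\Pi\subseteq\Delta(\X)$ transmits if both agents have always transmitted and the common belief is in $\Pi$. It is non-signaling. While nobody has been silent, the value of a best response to it is the unique bounded solution of
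\[
V^n(\nu)=\mathbf 1_{\{\nu\in\Pi\}}\big[r^n(\nu)+\max\{0,\delta\E_\nu V^n(\nu_1)-c\}\big].
\]
The set $\Pi$ is an \emph{equilibrium region} if
\begin{equation}\label{icv}
\delta\E_\nu V^n(\nu_1)\ge c\qquad(\nu\in\Pi,\ n=1,2).
\end{equation}
This is the condition of \cite[Sec.~IV]{NPK}, whose derivation does not need $\X$ to be finite. It implies that every belief in $\Pi$ has a successor in $\Pi$. If $\tau$ is the first exit time from $\Pi$, it also implies, for $\nu\in\Pi$ and both $n$,
\begin{equation}\label{ic}
\E_\nu\sum_{t=1}^{\tau-1}\delta^t\big(r^n(\nu_t)-c\big)\ge c.
\end{equation}
The union of all equilibrium regions is the maximal region $\Pi^*$.

\begin{Def}
The \emph{CGT threshold} $c^*(\pi)$ is the supremum of the costs for which $\pi\in\Pi^*$. The threshold $c^{\rm ns}(\pi)$ is the supremum of the costs for which some Nash equilibrium in non-signaling strategies has a transmission with positive probability. An empty supremum is zero.
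\end{Def}
Clearly $c^*\le c^{\rm ns}$. The second threshold allows mixing, pauses and asymmetric arrangements. All our constructions use the following lemma.

\begin{Lem}\label{path}
\begin{enumerate}
\item Let $\W$ be a set of words containing the empty word. Suppose that \eqref{ic} holds at $\nu=\pi_w$ for every $w\in\W$ and both $n$, where $\tau$ is the first time that the extension of $w$ leaves $\W$. Then $c^*(\pi)\ge c$.
\item If $r^n(\pi_w)\ge\rho$ for both $n$ and all prefixes $w$ of one infinite sequence, then $c^*(\pi)\ge\delta p\rho$.
\end{enumerate}
\end{Lem}

\section{Fixed states and likelihood ties}
In this section $X_t=X_0$ for all $t$. Let $\ell_x=(\log P_x(y))_{y\in\Y}$. For a frequency vector $q\in\Delta(\Y)$, the set of maximum likelihood states is
\[
M(q)=\arg\max_{x\in\X}\ q\cdot\ell_x.
\]
\begin{Def}
A \emph{tie} at $q$ is a pair $x,x'\in M(q)$ with $P_x^n\ne P_{x'}^n$ for both $n$. The \emph{tie value} of the model is
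\begin{equation}\label{gamma}
\Gamma=\max_{q\in\Delta(\Y)}\ \max_{\nu\in\Delta(M(q))}\ \min_n r^n(\nu).
\end{equation}
\end{Def}
The admissible pairs $(q,\nu)$ form a compact set, so the maximum is attained. If neither sensor law is constant on $M(q)$, then two states of $M(q)$ differ in both laws. Hence $\Gamma>0$ exactly when there is a tie.

\subsection{When sharing is possible}
\begin{Thm}\label{upper}
Let the state be fixed and let $\pi$ have full support.
\begin{enumerate}
\item $c^*(\pi)\le\delta\Gamma$.
\item If the sensors are identical, then $c^{\rm ns}(\pi)\le\delta\Gamma$.
\end{enumerate}
\end{Thm}
The bound does not involve the prior, so initial uncertainty cannot overcome it. Conversely, ties support cooperation.

\begin{Thm}\label{lower}
Let the state be fixed and let $\delta\in(0,1)$.
\begin{enumerate}
\item If $(q,\nu)$ attains \eqref{gamma} and $\pi\ge a\nu$, then
$c^*(\pi)\ge a\,p^{m+1}\delta\Gamma$.
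\item Suppose that both maps $x\mapsto P_x^n$ are injective and that there is a tie at some $q$ with all entries positive. Then $c^*(\pi)>0$ for every full-support prior $\pi$.
\end{enumerate}
\end{Thm}
Part 2) assumes no regularity of the prior. The prior may be far thinner near one tied state than near the other, in which case data with frequency $q$ resolve the tie. The proof adjusts the frequencies over time to offset any such imbalance.

Mixing the measure $\nu$ of part 1) with any full-support prior gives the following characterization.

\begin{Cor}\label{dich}
For a fixed state and any $\delta\in(0,1)$, we have $c^*(\pi)=0$ for all full-support priors $\pi$ if and only if the model has no ties.
\end{Cor}

\subsection{Examples and fragility}
Represent each law $P^n_x$ by its vector of log-odds. Call the model \emph{log-convex} if the resulting pairs of vectors form a convex set. The function $q\cdot\ell_x$ is strictly concave in this pair. Thus log-convex models have no ties, and in particular exponential families with a compact convex set of natural parameters have none. In the next two examples the sensors are identical and $\pi$ is any full-support prior.

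\noindent{\bf A coin}. Let the bias range over a compact set $\X\subset(0,1)$. If $\X$ is an interval, then $c^{\rm ns}(\pi)=0$. Otherwise $\X$ has a gap. Its endpoints are equally likely at some frequency of heads inside the gap, and by concavity they maximize the likelihood there. Hence $c^*(\pi)>0$. Sharing is possible exactly when the prior excludes some intermediate biases.

\noindent{\bf A three-sided die}. Connectedness is not the criterion in general. The laws with $P(1)P(2)P(3)\ge1/32$ form a log-convex model, so $c^{\rm ns}(\pi)=0$. The laws with $P(1)P(2)P(3)=1/32$ form a closed curve, all of whose points tie at the uniform frequency. For this smaller model, $c^*(\pi)>0$.

The obstruction also appears in finite models.

\begin{Cor}\label{doubt}
Given a finite fixed-state model and $c>0$, one can adjoin finitely many states so that, for every $\delta$, the region $\Pi^*$ contains no full-support belief. If the sensors are identical, they can be kept so. Then, under any full-support prior, no non-signaling Nash equilibrium has a transmission.
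\end{Cor}
The new states may have arbitrarily small prior probability. For example, agents who are sure that a coin has bias $1/4$ or $3/4$, with equal odds, share at some cost $c>0$. If they assign total probability $10^{-100}$ to a sufficiently fine grid of other biases, they never share at that cost in a non-signaling equilibrium.

\section{Sharp thresholds for finite chains}
We now quantify the effect within the finite setting of \cite{NPK}. Let $K\ge2$, $h=4/(K-1)$ and
\[
\X=\{-2,-2+h,\ldots,2\}.
\]
In state $x$, each agent flips a coin with probability of heads $\theta(x)=e^x/(1+e^x)$. After each period, with probability $\varepsilon\in[0,1/2]$, the state is redrawn from the uniform law $\lambda$ on $\X$. Otherwise it is unchanged. Redraws are not observed, and the prior is $\lambda$. Write $c^*(K,\varepsilon,\delta)$ for the CGT threshold and $r=r^1=r^2$. Put $L=\log(1/\varepsilon)$, with $1/L=0$ when $\varepsilon=0$.

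\subsection{The order of the threshold}
For $\varepsilon>0$ the kernel is strictly positive. The condition of \cite[Thm.~7]{NPK} then guarantees sharing for $c\le\delta\inf r$. The infimum is over an \emph{absorbing} set, that is, a nonempty set of beliefs that contains all their successors.

\begin{Prp}\label{absorb}
In this model, every absorbing set has $\inf r\le C\varepsilon$.
\end{Prp}
The true threshold is much larger.

\begin{Thm}\label{order}
There are absolute constants $\kappa,C>0$ such that, for all $K\ge2$, $\varepsilon\in[0,1/2]$ and $\delta\in(0,1)$,
\[
\kappa\delta\Big(\frac1{K^2}+\frac1L\Big)\le c^*(K,\varepsilon,\delta)\le C\delta\Big(\frac1{K^2}+\frac1L\Big).
\]
\end{Thm}
The terms correspond to two ways of staying uncertain. The data can remain balanced between neighboring states, or they can suggest a redraw once every $O(L)$ periods. The upper bound shows that no other choice of region does better, even for very patient agents.

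\subsection{The exact constant for a fixed state}
For $\varepsilon=0$, only neighboring states can tie. This gives $\Gamma\le h^2/32=1/(2(K-1)^2)$; see \eqref{cell}. A repeated game with constant gain $h^2/32$ would have threshold $\delta h^2/32$. In the DISG the belief can leave the region, and this changes the factor $\delta$.

\begin{Thm}\label{exact}
For every $\delta\in(0,1)$, as $K\to\infty$ through even integers,
\[
K^2c^*(K,0,\delta)\longrightarrow\frac{1+\delta-\sqrt{1-\delta}}4.
\]
\end{Thm}

\begin{Rem}
The ratio of this limit to $\delta/2$ is
\[
\frac12+\frac1{2(1+\sqrt{1-\delta})},
\]
which exceeds $3/4$ and tends to $1$ as $\delta\to1$. Thus the bound $\delta\Gamma$ of Theorem~\ref{upper} cannot be multiplied by any constant below $1$. Also, for large even $K$, non-signaling equilibria improve on the CGT threshold of this model by a factor of at most $4/3$.
\end{Rem}

\section{Conclusion}
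For a fixed state and a full-support prior, CGT cooperation depends on ties in the likelihood. The existence theorem of \cite{NPK} therefore has no extension to full-support priors on convex exponential families. For the redrawn coin its cost guarantee can be raised from $O(\delta\varepsilon)$ to order $\delta(K^{-2}+1/\log(1/\varepsilon))$, and at the uniform prior no further. We leave open whether agents who first accumulate private observations, and then signal them through their decisions, can cooperate when the bias of a coin ranges over an interval.

\appendix
\section*{Proof of Lemma \ref{path}}
Let the opponent use the region $\Pi=\{\pi_w:w\in\W\}$, which contains $\pi$. From $\pi_w$, agent $n$ can transmit until the word leaves $\W$ and be silent from then on. Gains are nonnegative, so $\delta\E_{\pi_w}V^n(\nu_1)$ is at least the left side of \eqref{ic}. This proves \eqref{icv} and part 1).

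For part 2), let $\W$ be the set of prefixes and let $c=\delta p\rho$. Since $\Pb(\tau>t)\ge p^t$, the left side of \eqref{ic} is at least $(\rho-c)\delta p/(1-\delta p)=c$.

\section*{Proof of Theorem \ref{upper}}
For $u\in\mathbb R^m$, define the belief $\pi[u](dx)\propto e^{u\cdot\ell_x}\pi(dx)$. If $u$ counts the symbols of $w$, then $\pi_w=\pi[u]$. We use the following standard fact.

\begin{Lem}\label{conc}
Let $\pi$ have full support, $t_j\to\infty$ and $q_j\to q$. Then $\pi[t_jq_j](F)\to0$ for every closed $F$ disjoint from $M(q)$. Hence all limit points of $\pi[t_jq_j]$ are supported on $M(q)$.
\end{Lem}
\begin{proof}
There are $\gamma>0$ and a nonempty open set $O$ such that $q_j\cdot(\ell_x-\ell_{x'})\ge\gamma$ for $x\in O$, $x'\in F$ and large $j$. The mass of $F$ is then at most $e^{-\gamma t_j}/\pi(O)$.
\end{proof}

For part 1), let $\Pi\ni\pi$ be an equilibrium region. There are words $w_j$ with $|w_j|\to\infty$ and $\pi_{w_j}\in\Pi$. Passing to a subsequence, assume that their frequencies converge to $q$. Start the belief process at $\pi_{w_j}$ and put
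\[
g_j=\E\sum_{t=1}^{\tau-1}\delta^t,\qquad
\bar\nu_j=\frac1{g_j}\E\sum_{t=1}^{\tau-1}\delta^t\nu_t.
\]
We have $g_j\le\delta/(1-\delta)$, and \eqref{ic} gives $g_j\ge c/\log m$. By concavity and \eqref{ic},
\[
r^n(\bar\nu_j)\ge c+c/g_j\ge c/\delta\qquad(n=1,2).
\]
For each fixed word $z$, the frequencies of $w_jz$ also converge to $q$. Lemma~\ref{conc} and dominated convergence give $\bar\nu_j(F)\to0$ for closed $F$ disjoint from $M(q)$. A limit point of $\bar\nu_j$ is thus admissible in \eqref{gamma}, and $\Gamma\ge c/\delta$.

For part 2), fix a non-signaling Nash equilibrium and write $r=r^1=r^2$. The opponent's action probabilities cancel in Bayes' rule. So an agent's belief at time $t$ is the posterior from the $N\ge t$ observations that she has made or received. If their empirical law is $f$, this belief is $\pi[\frac N2f\otimes f]$. Let $\gamma_t$ be the supremum of $r$ over all such beliefs with $N\ge t$. By Lemma~\ref{conc} and compactness, $\gamma_t$ decreases to a limit that is at most $\Gamma$.

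Put $B_t^n=\sum_{s\ge t}\delta^s\Pb(A^n_s=1)$. Suppose that agent $n$ deviates to silence from time $t$ on. She saves $cB^n_t$, keeps all gains up to and including time $t$, and has nonnegative gains afterwards. Her equilibrium gains after time $t$ total at most $\gamma_{t+1}B^{-n}_{t+1}$. Hence $cB^n_t\le\gamma_{t+1}B^{-n}_{t+1}$. Iterating, and using $B^n_t\le\delta^t/(1-\delta)$, we get
\[
B^n_0\le\frac1{1-\delta}\prod_{s=1}^t\frac{\delta\gamma_s}{c}.
\]
If $c>\delta\Gamma$, the right side tends to zero. So almost surely nobody transmits.

\section*{Proof of Theorem \ref{lower}}
We first pass from sequences to curves.

\begin{Lem}\label{curve}
Let $u:[0,\infty)\to\mathbb R^m$ be continuous, unbounded and nondecreasing in each coordinate, with $u(0)=0$. Then
\[
c^*(\pi)\ge\delta p^{m+1}\inf_{t\ge0}\min_n r^n(\pi[u(t)]).
\]
\end{Lem}
\begin{proof}
Write the symbol $y$ whenever $\lfloor u_y(t)\rfloor$ increases, ordering simultaneous increases arbitrarily. This produces an infinite sequence. The count vector $k$ of any prefix satisfies $u(t)-k\in[0,1]^m$ for some $t$. Then $p^m\le e^{(u(t)-k)\cdot\ell_x}\le1$, so $\pi[k]\ge p^m\pi[u(t)]$. Apply \eqref{dom} and part 2) of Lemma~\ref{path}.
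\end{proof}

For part 1), take $u(t)=tq$. The density of $\pi[tq]$ with respect to $\pi$ is largest on $M(q)$, so it is at least $1$ there. Thus $\pi[tq]\ge a\nu$, and \eqref{dom} and Lemma~\ref{curve} apply.

For part 2), let $x_0,x_1$ be tied at $q$. Define
\begin{align*}
b&=(\ell_{x_0}+\ell_{x_1})/2,\\
\Psi(u)&=\log\int e^{u\cdot(\ell_x-b)}\,d\pi(x),\\
D(u)&=\nabla\Psi(u)=\int\ell_x\,d\pi[u](x)-b.
\end{align*}
The function $\Psi$ is convex, with bounded gradient and Hessian. Since $q\cdot b=\max_xq\cdot\ell_x$, we have $q\cdot D(u)\le0$. Choose $\alpha>0$ with $\alpha|D_y(u)|\le q_y/2$ for all $u$ and $y$, and solve
\[
\dot u=q-\alpha D(u),\qquad u(0)=0.
\]
The solution exists for all $t\ge0$ and satisfies the hypotheses of Lemma~\ref{curve}. Moreover,
\begin{equation}\label{speed}
\|\dot u\|^2\ge\|q\|^2+\alpha^2\|D(u)\|^2.
\end{equation}
We show that $\|\dot u\|\to\|q\|$.

The curve is the gradient flow of $\Phi(u)=\alpha\Psi(u)-q\cdot u$. Since
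\[
\frac d{dt}\|\dot u\|^2=-2\alpha\,\dot u^{\mathsf T}\nabla^2\Psi(u)\,\dot u\le0,
\]
its speed decreases to some $\sigma\ge\|q\|>0$. Consequently
\[
\Phi(u(t))=-\int_0^t\|\dot u\|^2\le-\sigma^2t,\quad
\|u(t)\|\le\sigma t+o(t).
\]
Fix $\gamma>0$. The sets $O_i=\{x:\|\ell_x-\ell_{x_i}\|<\gamma\}$, $i=0,1$, have positive prior mass. For each $u$, one of the two numbers $u\cdot(\ell_{x_i}-b)$ is nonnegative. Integrating over the corresponding $O_i$ gives
\[
\Phi(u)\ge-(\|q\|+\alpha\gamma)\|u\|+\alpha\log\min_i\pi(O_i).
\]
Comparing the bounds as $t\to\infty$ yields $\sigma^2\le(\|q\|+\alpha\gamma)\sigma$. As $\gamma$ is arbitrary, $\sigma=\|q\|$. By \eqref{speed}, $D(u(t))\to0$.

Every limit point $\nu$ of $\pi[u(t)]$ as $t\to\infty$ therefore satisfies $\int\ell_x\,d\nu=b$. It is not a point mass, because
\[
\sum_ye^{b_y}=\sum_y\sqrt{P_{x_0}(y)P_{x_1}(y)}<1.
\]
The beliefs $\pi[u(t)]$ themselves have full support. So their closure is a compact set without point masses. By injectivity, both $r^n$ are positive on it, and hence bounded away from zero. Lemma~\ref{curve} completes the proof.

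\section*{Proof of Corollary \ref{doubt}}
The value $\Gamma$ depends only on the set of log-odds pairs of the model. Enclose this finite set in a compact convex set $\mathcal K$, taken inside the diagonal if the sensors are identical. Let $\X_j\subset\mathcal K$ be finite $1/j$-nets that contain the original pairs, and let $(q_j,\nu_j)$ attain $\Gamma(\X_j)$. Any limit point $(q,\nu)$ satisfies $\int q\cdot\ell_x\,d\nu=\max_{\mathcal K}q\cdot\ell_x$. By strict concavity, $\nu$ is a point mass. Hence $\Gamma(\X_j)\to0$. Choose $j$ with $\Gamma(\X_j)<c$ and apply Theorem~\ref{upper}.

\section*{Proof of Proposition \ref{absorb}}
From here on we work with the redrawn coin, for which $p=\theta(-2)^2$ is an absolute constant. On $[-2,2]$ we have $1/10\le\theta'\le1/4$. Let $v(\nu)$ be the variance of $\theta(X)$ under $\nu$. For $N\ge1$ flips with $k$ heads, put
\[
\varphi(x)=kx-N\log(1+e^x),\qquad\lambda_{N,k}\propto e^{\varphi}\lambda.
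\]
We collect the estimates needed in the remaining proofs.

\begin{Lem}\label{coin}
\begin{enumerate}
\item $\kappa v\le r\le Cv$.
\item $\E_\nu v(\nu_1)\le v(\nu)-4v(\nu)^2+\varepsilon$.
\item Under $\lambda_{N,k}$, both $X$ and $\theta(X)$ have variance at most $C(1/N+h^2)$.
\item If $N/2\le k\le3N/4+1$ and $16Nh^2\le1$, then
\[
v(\lambda_{N,k})\ge\frac\kappa N,\qquad
\int e^\varphi d\lambda\ge\frac\kappa{\sqrt N}\max_{[-2,2]}e^\varphi.
\]
\end{enumerate}
\end{Lem}
\begin{proof}
1) Let $\mu$ be the mean of $\theta(X)$. For one flip $Y$, Pinsker's inequality and the $\chi^2$ bound give
\begin{equation}\label{pinsker}
2v\le I(X;Y)\le\frac v{\mu(1-\mu)}\le10v.
\end{equation}
The gain $r$ averages $I(X;Y)$ over the beliefs after one flip. A flip changes the belief, and hence $v$, by bounded factors.

2) One flip lowers the variance on average by $v^2/(\mu(1-\mu))\ge4v^2$. The second flip does not raise it on average. The redraw adds at most $\varepsilon$.

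3) Let $x^*$ maximize $\varphi$ on the grid and put $a=Nh^2/10$. On either side of $x^*$, let $w_j$ be the weight at distance $jh$, taken as zero beyond the grid. Since $\varphi''\le-N/10$ and $w_1\le w_0$, we have $w_{j+1}\le e^{-aj}w_j$. So $w_{i+1}e^{ai^2/2}$ is nonincreasing in $i\ge0$. Given $j\ge1$ on that side, $j-1$ is therefore stochastically dominated by the law proportional to $e^{-ai^2/2}$ on $i\ge0$. That law has second moment at most $C/a$. Hence $\E(X-x^*)^2\le Ch^2(1+1/a)$.

4) Changing $k$ by at most $1$ changes $\varphi$ by at most $2$, so we may assume that $k$ is a real number in $[N/2,3N/4]$. Then $\varphi$ is maximal at some $\hat x\in[0,\log3]$, and on $[-2,2]$
\begin{equation}\label{quad}
\frac N{20}(x-\hat x)^2\le\varphi(\hat x)-\varphi(x)\le\frac N8(x-\hat x)^2.
\end{equation}
The weights $e^{\varphi(x)-\varphi(\hat x)}$ sum over the grid to at most $C/(h\sqrt N)$. Each of the two intervals on which $1/4\le\sqrt N|x-\hat x|\le1/2$ contains at least $1/(8h\sqrt N)$ grid points, each of weight at least $e^{-1/32}$. Both intervals thus have probability at least $\kappa$, which gives the first bound. The second follows from the same count and $Kh\le8$.
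\end{proof}

Now start in an absorbing set and let every flip be a head. The first head of a period raises $\mu$ by $v/\mu\ge v$. The second does not lower it, and the redraw lowers it by at most $\varepsilon$. Since $\mu\le1$, the infimum of $v$ along this sequence is at most $\varepsilon$. Part 1) of Lemma~\ref{coin} proves the proposition.

\section*{Proof of Theorem \ref{order}}
\noindent{\bf Upper bound}. Put $\sigma=K^{-2}+1/L$ and $b=c/\delta$. Suppose that $\lambda$ lies in an equilibrium region $\Pi$ and that $b\ge A_0\sigma$, where $A_0$ is a large absolute constant. The constants $C$ below do not depend on $A_0$. Write $V=V^1$. On $\Pi$ we have $V=r+\delta(\E V(\nu_1)-b)$ and $\E V(\nu_1)\ge b$. Hence
\begin{equation}\label{undisc}
V(\nu)\le r(\nu)-b+\E_\nu V(\nu_1)\qquad(\nu\in\Pi).
\end{equation}
Taking suprema gives $b\le\sup r\le\log2$, so $\sigma\le1/A_0$.

We first bound $V$ independently of $\delta$. Let $r\le C_1v$ and put $\beta=C_1^2/(8b)$. Then $r\le b/2+4\beta v^2$. Since $\varepsilon\le L^{-2}\le\sigma^2$, we have $\beta\varepsilon\le b/4$ once $A_0\ge C_1$. Let $U=V-\beta v$. By \eqref{undisc} and part 2) of Lemma~\ref{coin},
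\[
U(\nu)\le\E_\nu U(\nu_1)-b/4\qquad(\nu\in\Pi).
\]
The function $U$ is bounded, and it is nonpositive outside $\Pi$. Its supremum therefore cannot be positive, and $V\le\beta v$ everywhere.

Next we find a long stretch of small gains on every sequence. Put $\kappa_0=1/(4\log(1/p))$ and $T=\lfloor\kappa_0/\sigma\rfloor$. For large $A_0$, we have $T\ge\kappa_0/(2\sigma)$. A word of length $t$ has probability at least $p^t$. Given any word of length $t\le2T$, the probability that a redraw has occurred is thus at most
\[
t\varepsilon p^{-t}\le2\kappa_0L\sqrt\varepsilon\le C/L.
\]
This probability is zero if $\varepsilon=0$. By part 3) of Lemma~\ref{coin}, $v(\pi_w)\le C\sigma$ whenever $T\le|w|\le2T$. For large $A_0$, these words have $r(\pi_w)\le b/2$.

Starting at $\lambda$, always move to a successor with the largest $V$. The path stays in $\Pi$, since $\E V(\nu_1)\ge b>0$. By \eqref{undisc}, $V$ rises by at least $b/2$ at each step from time $T$ to time $2T$. At the end, $V\le C\beta\sigma$. So $Tb/2\le C\beta\sigma$, which gives $b^2\le C\sigma^2$. This is a contradiction for large $A_0$.

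\noindent{\bf Lower bound $\kappa\delta/K^2$}. By Lemmas~\ref{path} and \ref{coin}, it suffices to keep $v\ge\kappa/K^2$ along one sequence. Let $a$ be the current mass of $\{x<0\}$. Its value under $\lambda$ is in $[1/3,1/2]$. Bayes' rule preserves $a$ on average. So we may choose a symbol whose Bayes update does not lower $a$ if $a\le1/2$, and one that does not raise it otherwise. The update multiplies the mass of any set by at least $p$, and the redraw mixes the belief with $\lambda$. Thus $a$ stays in $[p/2,1-p/2]$, and $v\ge a(1-a)(h/10)^2\ge\kappa/K^2$.

\noindent{\bf Lower bound $\kappa\delta/L$}. Let $\varepsilon>0$ and $B=2\lceil A_1L\rceil$, where $A_1$ is a large absolute constant. If $256Bh^2>1$, the previous bound suffices. Assume otherwise.

Form a sequence by alternating two kinds of blocks of $B$ periods. In the first kind, each period has one head. In the second, the periods have two heads and one head in turn. Any window of consecutive periods with $N$ flips has between $N/2$ and $3N/4+1$ heads. Part 4) of Lemma~\ref{coin} applies to all windows of at most $8B$ periods.

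Let $w$ be the prefix of length $t$. For $0\le d\le t$, let $E_d$ be the event that $X_t$ was last drawn at time $t-d$, counting time $0$ as a draw. Given $E_d$ and $w$, the law of $X_t$ is $\lambda_{N,k}$ for the last $d$ periods, or $\lambda$ if $d=0$. For $d<8B$, this law has $v\ge\kappa/B$. Variance is concave in the law, so it remains to prove
\begin{equation}\label{age}
\sum_{d\ge8B}\Pb(E_d\mid w)\le1/2.
\end{equation}

Fix $d\ge8B$ and cut the last $d$ periods at the block boundaries. There are $J\le2d/B$ pieces, which include at least $d/(4B)$ disjoint pairs of adjacent full blocks. Let $Q$ be the product of the maximal likelihoods of the pieces over $[-2,2]$. The two kinds of blocks have maximizers $0$ and $\log3$. By \eqref{quad}, any single state $x$ loses at least
\[
\frac B{10}\big(x^2+(x-\log3)^2\big)\ge\frac B{20}
\]
in log-likelihood on each pair. So the last $d$ periods have likelihood at most $e^{-d/80}Q$ given $E_d$.

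Compare $E_d$ with the event that the draws in $[t-d,t]$ occur exactly at the starts of the pieces. This event has probability at least $\varepsilon^J\Pb(E_d)$. Given it, the last $d$ periods have likelihood at least $(\kappa/\sqrt B)^JQ$, where we take $\kappa\le1$. Both events give the earlier periods the same likelihood. Hence
\[
\Pb(E_d\mid w)\le e^{-d/80}\Big(\frac{\sqrt B}{\kappa\varepsilon}\Big)^{2d/B}\le e^{-d/160}
\]
for large $A_1$, uniformly in $L\ge\log2$. Increasing $A_1$ if necessary gives \eqref{age}.

\section*{Proof of Theorem \ref{exact}}
For $f\in(0,1)$, let $S_t$ be the number of heads in $t$ periods minus $2tf$. Let $\Pb_f$ be the law of independent flips with bias $f$, and put
\[
G_\pm(f)=\sum_{t\ge0}\delta^t\,\Pb_f(\pm S_j\ge0\text{ for all }j\le t).
\]
The identity of Sparre Andersen \cite[Sec.~XII.7]{Feller}, valid for any random walk with i.i.d.\ steps, states that
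\[
G_\pm(f)=\exp\sum_{t\ge1}\frac{\delta^t}t\,\Pb_f(\pm S_t\ge0).
\]

\begin{Lem}\label{ladder}
Let $\zeta=\sqrt{1-\delta}$ and $G=2/(\zeta(1+\zeta))$. Then $G_\pm(1/2)=G$, and $\min\{G_+(f),G_-(f)\}\le G$ for all $f$.
\end{Lem}
\begin{proof}
We have $G_+(f)G_-(f)=e^{Z(f)}/(1-\delta)$, where $Z(f)=\sum_{t\ge1}\delta^t\Pb_f(S_t=0)/t$. At $f=1/2$ the two factors are equal, and
\[
Z(1/2)=\sum_{j\ge1}\frac{\delta^j}j\binom{2j}j4^{-j}=2\log\frac2{1+\zeta}.
\]
This proves the first claim. For the second, we show that $Z(f)\le Z(1/2)$. If $f$ is irrational, then $Z(f)=0$. Otherwise, for $f\ne1/2$, write $2f=a/b$ in lowest terms, so that $b\ge2$. The event $S_t=0$ requires $t=jb$, with $k\ge j$ heads and $k'\ge j$ tails. By Stirling's bounds its probability is at most $\sqrt{(1/k+1/k')/(2\pi)}\le1/\sqrt j$. The corresponding term of $Z(f)$ is at most $\delta^j/(2j\sqrt j)$. Since $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$, this is at most the $j$th term of $Z(1/2)$.
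\end{proof}

Put $\rho=h^2/32=1/(2(K-1)^2)$. As $1-1/G=(1+\delta-\zeta)/2$, we must show that $c^*/\rho\to1-1/G$. Error terms below may depend on $\delta$.

\noindent{\bf Upper bound}. Let $\nu$ be supported on two neighbors $x,x+h$. The divergence $D_{\rm KL}$ between coins with log-odds $x',x''$ is at most $(x'-x'')^2/8$, since $\theta'\le1/4$. Therefore
\begin{align}
r(\nu)&\le I_\nu(X;Y^1)\notag\\
&\le\E_\nu D_{\rm KL}\big(\theta(X)\,\|\,\theta(x+h/2)\big)\le\rho.\label{cell}
\end{align}

Let $\Pi\ni\lambda$ be an equilibrium region. Let $\Omega$ be the set of limits of sequences $\pi_{w_j}\in\Pi$ with $|w_j|\to\infty$. It is nonempty and compact. By Lemma~\ref{conc} and strict concavity, each of its members is supported on a pair of neighbors.

Take $\nu=\lim\pi_{w_j}\in\Omega$. Pass to a diagonal subsequence along which, for every word $z$, the statement $\pi_{w_jz}\in\Pi$ is eventually true or eventually false. Let $\tau$ be the first time that the observed word is of the second kind. By dominated convergence, \eqref{ic} holds at $\nu$ with this $\tau$. By continuity, $\nu_t\in\Omega$ for $t<\tau$. In particular $\Omega$ contains no point mass, since all gains vanish from a point mass.

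Fix a pair $\{x,x+h\}$ that supports a member of $\Omega$, and put $f=h^{-1}\int_x^{x+h}\theta$. In $t$ periods, the posterior log-odds of $x+h$ against $x$ change by exactly $hS_t$. Among the members of $\Omega$ on this pair, let $\nu_+$ have the smallest log-odds and $\nu_-$ the largest. From $\nu_\pm$, the event $\tau>t$ forces $\pm S_j\ge0$ for all $j\le t$. The law of the next $t$ periods is within total variation $th/2$ of $\Pb_f$. By Lemma~\ref{ladder}, at one of $\nu_\pm$ we have
\[
g:=\E\sum_{t=0}^{\tau-1}\delta^t\le G+O(h).
\]
Now \eqref{ic} and \eqref{cell} give $c\le(\rho-c)(g-1)$. Thus $c/\rho\le1-1/g\le1-1/G+O(h)$.

\noindent{\bf Lower bound}. Fix $0<\eta<1-1/G$ and let $c=\eta\rho$. Let $G_R$ be the sum defining $G_+(1/2)$, truncated at $t=R$. Choose $R$ with $\eta<1-1/G_R$. Let $S(w)$ be the number of heads in $w$ minus $|w|$, and take $\W=\{w:|S(w)|\le R\}$. We verify the hypothesis of part 1) of Lemma~\ref{path}.

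For $w\in\W$ of length $t\ge1$, we have $\pi_w\propto e^{S(w)x}\lambda_{2t,t}$. The law $\lambda_{2t,t}$ is symmetric. By part 3) of Lemma~\ref{coin}, it concentrates at zero as $\min\{t,K\}\to\infty$. Reweighting it by $e^{S(w)x}$, with or without the likelihood of one more flip, changes it by $o(1)$ in total variation, uniformly in $w\in\W$. This has two consequences.

First, after an agent's own flip each sign of $X$ has probability $1/2+o(1)$. Here we use that zero is not a grid point when $K$ is even. States of opposite signs differ in $\theta$ by at least $(1-o(1))h/4$. So $v\ge(1-o(1))h^2/64$ after that flip, and \eqref{pinsker} gives $r(\pi_w)\ge(1-o(1))\rho$.

Second, the law of the next $R$ periods converges to $\Pb_{1/2}$. The steps of $S$ lie in $\{-1,0,1\}$. If $S(w)\le0$, any continuation of at most $R$ periods with nonnegative partial sums stays in $\W$. The case $S(w)\ge0$ is symmetric. Hence $\E\sum_{t=0}^{\tau-1}\delta^t\ge G_R-o(1)$.

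Since $(1-\eta)(G_R-1)>\eta$, there is $t_0$ such that $r(\pi_w)>c$ and \eqref{ic} hold for all $w\in\W$ with $|w|\ge t_0$ and all even $K\ge t_0$. For $|w|\le t_0$, we have $\pi_w\ge p^{t_0}\lambda$, so $r(\pi_w)\ge\kappa p^{t_0}$. As $c\to0$, all terms in \eqref{ic} are nonnegative for large $K$. A period with one head keeps a word in $\W$. So for $|w|<t_0$, the first term of \eqref{ic} alone is at least $\delta p(\kappa p^{t_0}-c)\ge c$ for large $K$. Lemma~\ref{path} gives $c^*\ge\eta\rho$ for all large even $K$, which completes the proof.

\end{document}
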